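\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbb I}
\newcommand{\Ot}{\widetilde O}

\title{\bf Distribution-Free Calibration of Bayesian Nonparametric Tolerance Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tolerance interval should deliver its stated confidence at the sample size in hand. Pourmohamad, Richardson and Sans\'o recently built such intervals from a Gibbs posterior for quantiles. Their guarantee is asymptotic, requires a locally regular density, and assumes that the bootstrap estimate of coverage is uniformly consistent. We keep their posterior and their intervals and change the choice of learning rate. The resulting one-sided, quantile-defined and content-defined intervals have at least nominal coverage for every distribution, once the sample is large enough for the sample extremes to have it. No resampling, randomization or sample splitting is used. The guarantee has no first-order cost: under the original regularity conditions the learning rate has the same limit as before, and the coverage tends to the nominal level. For content-defined intervals and a locally Lipschitz density and prior, the excess coverage is at most $n^{-1/2}$ up to logarithms. The main tool is an extension of Wilks' formula to intervals whose center is estimated from the same data. We also show that bootstrap calibration cannot give such a guarantee, since its worst-case one-sided coverage is asymptotically at most one half.
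\end{abstract}

\section{Introduction}

A tolerance interval (TI) asserts, with confidence $1-\alpha$, that at least a fraction $P$ of a population lies between two limits. Such assertions are used to set and check specifications in manufacturing and environmental monitoring. The population is rarely of known form, so it matters whether the confidence holds for every distribution and at the actual sample size.

The order-statistic intervals of \citet{wilks} have this property when their ranks are fixed in advance. Interpolation reduces their conservatism but gives up the finite-sample guarantee \citep{ym,gk}. Letting the data position the interval is harder. Statistically equivalent blocks \citep{tukey,fraser} allow each cut to depend on earlier cuts, but not on the whole sample. The shortest intervals of \citet{dem} are justified asymptotically. \citet{frey} and \citet{dps} allow an unrestricted choice and guard against the worst one. For the scan calibration in the latter paper, this takes of order $\sqrt n$ more observations inside the interval than Wilks needs. In conformal prediction, reusing one sample for fitting and calibration can destroy this type of guarantee \citep{bb}, although approximate versions hold under stability assumptions \citep{lb}.

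\citet{prs}, hereafter PRS, position the interval with a Gibbs posterior \citep{bhw} based on the check loss. They tune its learning rate by the bootstrap method of \citet{sm}. Their Theorems 1 and 2 state that the tuned rate converges to a target and that the coverage tends to $1-\alpha$. These theorems concern one fixed regular distribution and give no rate. They also assume a compact bracket for the learning rate and uniform consistency of the estimated coverage curve. Later work speeds up the bootstrap \citep{sugasawa} or replaces it by variance matching \citep{tanaka}. We know of no earlier calibration of the two-sided PRS intervals with a finite-sample guarantee.

In this paper we give one for each criterion that PRS consider. We take the largest learning rate at which the Gibbs interval contains a suitable interval of order statistics. The coverage is then at least $1-\alpha$ for every distribution. Both conclusions of PRS continue to hold, with the same targets and without the bracket or the consistency assumption. Our main result, Theorem~\ref{thm:content}, concerns the usual two-sided TI and gives
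\[
1-\alpha\ \le\ \Pr\{\text{content}\ge P\}\ \le\ 1-\alpha+O(n^{-1/2}\log^C n).
\]
The left inequality needs no assumption on the distribution, and the right one needs a local Lipschitz condition.

In the one-sided case our rule simply recovers Wilks' bound. The difficulty lies in the two-sided case, where the Gibbs interval is centered at a posterior mean that depends on every observation. We prove that Wilks' formula survives, with an explicit correction, whenever the center is monotone in the outer observations. For equal tails, confidence up to 99\% and large $n$, the correction is at most two observations.

Section~\ref{sec:ti} fixes the coverage criteria, and Section~\ref{sec:gibbs} describes the Gibbs intervals. Section~\ref{sec:cal} presents the calibration and its guarantees. Section~\ref{sec:comp} compares it with bootstrap calibration and with Wilks' intervals, and Section~\ref{sec:disc} discusses its limitations. All proofs are in the Supplementary Material, which follows the references.

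\section{Tolerance Intervals and Order Statistics}\label{sec:ti}

Let $Y_1,\dots,Y_n$ be i.i.d.\ from an arbitrary distribution $F$ on $\mathbb R$, with quantiles $Q_u=\inf\{y:F(y)\ge u\}$. Write $F(I)$ for the probability of an interval $I$, $F_n$ for the empirical distribution function, and $Y_{(1)}\le\dots\le Y_{(n)}$ for the order statistics. Let $\hat Q_u=Y_{(\lceil nu\rceil)}$, read as $-\infty$ for $u\le0$ and $+\infty$ for $u>1$. Throughout,
\[
0<P<1,\qquad 0<\alpha<\min(P,1/2),\qquad z=\Phi^{-1}(1-\alpha),\qquad \kappa=z\sqrt{P(1-P)}.
\]
Let $b(k;n,x)=\binom nk x^k(1-x)^{n-k}$ and $N\sim\mathrm{Binomial}(n,P)$. Wilks' count is
\[
k_W=\min\{k:\Pr(N\ge k)\le\alpha\}=nP+\kappa\sqrt n+O(1).
\]

\subsection{One-Sided Tolerance Intervals}
An interval $I=(-\infty,U]$ succeeds if $F(I)\ge P$, that is, if $Q_P\le U$. The \emph{coverage} of a procedure is its probability of success. Wilks' bound $Y_{(k_W)}$ exists when $P^n\le\alpha$. Lower bounds follow by reflection.

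\subsection{Two-Sided Tolerance Intervals}
Fix $0<\tau_L<\tau_U<1$ with $\tau_U-\tau_L=P$. For $a\in\{L,U\}$ write $Q_a=Q_{\tau_a}$, $j_a=\lceil n\tau_a\rceil$ and $\hat Q_a=Y_{(j_a)}$. A closed interval $I$ succeeds in the \emph{quantile-defined} sense if $I\supseteq[Q_L,Q_U]$, and in the \emph{content-defined} sense if $F(I)\ge P$.

Let $V_{(1)}<\dots<V_{(n)}$ be uniform order statistics. We represent the sample as $Y_{(i)}=Q_{V_{(i)}}$. For every $F$,
\begin{equation}\label{eq:unif}
F([Y_{(r)},Y_{(s)}])\ge V_{(s)}-V_{(r)}.
\end{equation}
Hence, for fixed ranks $r<s$, the interval $[Y_{(r)},Y_{(s)}]$ has content-defined coverage at least $\Pr(N<s-r)$. Its quantile-defined coverage is at least the trinomial probability
\[
p(r,s)=\Pr\{V_{(r)}\le\tau_L,\ V_{(s)}\ge\tau_U\}.
\]

\section{Gibbs Posteriors for Tolerance Limits}\label{sec:gibbs}

\subsection{Construction of the Intervals}
We recall the construction of PRS. Let $\rho_\tau(y)=y(\tau-\1\{y<0\})$ and $R_{n,\tau}(q)=\sum_i\rho_\tau(Y_i-q)$. In the one-sided case put $R_n(q)=R_{n,P}(q)$. In the two-sided case put $R_n(q)=R_{n,\tau_L}(q_L)+R_{n,\tau_U}(q_U)$ for $q=(q_L,q_U)$. The Gibbs posterior $\Pi_\eta$ has density proportional to
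\[
\exp\{-\eta R_n(q)\}\,\pi_0(q).
\]
We allow any prior density with $0<\int e^{-s|q|}\pi_0(q)\,dq<\infty$ for all $s>0$, where $|\cdot|$ is the maximum norm. This is exactly the condition that $\Pi_\eta$ be proper for all $\eta>0$. It includes the flat prior, with or without the constraint $q_L<q_U$.

The one-sided interval is $I_\eta=(-\infty,U_\eta]$, where $U_\eta$ is the $(1-\alpha)$ quantile of $\Pi_\eta$. The two-sided interval follows the symmetry rule of \citet{wolfinger}:
\[
I_\eta=[\bar\mu_\eta-h_\eta,\ \bar\mu_\eta+h_\eta].
\]
Here $\bar\mu_\eta$ is the posterior mean of $(q_L+q_U)/2$, and $h_\eta$ is the $(1-\alpha)$ posterior quantile of $\max(q_U-\bar\mu_\eta,\bar\mu_\eta-q_L)$. When a posterior quantile is not unique we take the largest.

\subsection{Target Learning Rates}
The large-sample statements hold $F$, $\pi_0$, $\alpha$ and the quantile levels fixed, and constants may depend on them. They use one of two conditions.
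\begin{itemize}
\item[(R1)] Near each target quantile, $F$ has a density $f$ that is continuous and positive at that quantile. The prior is continuous and positive at the target.
\item[(R2)] Condition (R1) holds, and $f$ and $\pi_0$ are Lipschitz near the targets.
\end{itemize}
Condition (R1) is the regularity that PRS assume of $F$ and $\pi_0$. Their one-sided target is $\eta^\star=f(Q_P)/\{P(1-P)\}$.

To write their two-sided targets, let $f_a=f(Q_a)$. Let $(Z_L,Z_U)$ be a Brownian bridge evaluated at $(\tau_L,\tau_U)$, and put $\Psi(x,y)=\Pr(-Z_L\le x,\,Z_U\le y)$. Define positive numbers $m$, $t_Q$ and $t_C$ by
\[
\Phi(m\sqrt{f_L})\,\Phi(m\sqrt{f_U})=1-\alpha,\qquad \Psi(f_Lt_Q,f_Ut_Q)=1-\alpha,\qquad t_C=\frac{\kappa}{f_L+f_U}.
\]
The quantile-defined and content-defined targets are
\begin{equation}\label{eq:targets}
\eta_Q^\star=(m/t_Q)^2,\qquad \eta_C^\star=(m/t_C)^2.
\end{equation}
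PRS show that the limiting coverage is strictly decreasing in $\eta$. A valid calibration therefore cannot converge to a larger value.

\section{Distribution-Free Calibration of the Learning Rate $\eta$}\label{sec:cal}

\subsection{The Calibration Procedure}
For each criterion we define below an interval $J$ with order-statistic endpoints, which we call the \emph{anchor}. The procedure has three steps.
\begin{enumerate}
\item Compute $J$.
\item Find the largest element $\hat\eta_n$ of $\mathcal H=\{\eta>0:I_\eta\supseteq J\}$.
\item Report $\hat I=I_{\hat\eta_n}$.
\end{enumerate}
The set $\mathcal H$ is closed in $(0,\infty)$. If it is unbounded, we take its least element in $[1,\infty)$. If it is empty, we set $\hat\eta_n=0$ and report $J$. This last case never occurs under the flat priors, and under (R1) both exceptions have probability tending to zero (Lemmas~\ref{lem:finite} and~\ref{lem:anchor}).

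Any valid anchor makes $\hat I$ valid. A two-sided anchor with fixed ranks is wasteful, however. The Gibbs interval extends by asymptotically equal \emph{distances} beyond $\hat Q_L$ and $\hat Q_U$, so its extensions in \emph{rank} are in the unknown ratio $f_L:f_U$. An anchor with any other ratio is overshot at one end, and the coverage stays above nominal in the limit. The anchor must learn this ratio without losing its guarantee.

\subsection{Quantile-Defined Calibration}
For a one-sided bound there is no ratio to learn, and we take $J=(-\infty,Y_{(k_W)}]$. Part (a) of the next result is inherited directly from \citet{wilks}.

\begin{theorem}[One-sided validity of calibrated Gibbs bounds]\label{thm:one}
Suppose that $P^n\le\alpha$.
\begin{itemize}
\item[(a)] For every $F$ and every prior, $\Pr_F\{Q_P\in\hat I\}\ge1-\alpha$.
\item[(b)] Under (R1), $\hat\eta_n\to\eta^\star$ in probability and the coverage tends to $1-\alpha$.
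\item[(c)] Under (R2), the coverage is at most $1-\alpha+O(n^{-1/2})$.
\end{itemize}
\end{theorem}
\noindent\emph{Proof.} See Section~\ref{s:one}.

\medskip
For two quantiles we treat the ratio as a nuisance parameter and take the worst case over a confidence set for it, a device due to \citet{berger}. Suppose that $p(1,n)>1-\alpha$, and let
\[
\beta=\min\{1/n,\ p(1,n)-1+\alpha\},\qquad \varepsilon=\sqrt{\log(2/\beta)/(2n)},\qquad \omega=Pn^{-1/4}/2.
\]
For $\theta\in[0,1]$, define the ranks
\[
r(\theta)=\max\{1,\ j_L-\lceil(\theta+1/n)x\rceil\},\qquad s(\theta)=\min\{n,\ j_U+\lceil(1-\theta+1/n)x\rceil\},
\]
where $x=x(\theta)$ is the least nonnegative integer for which $p(r(\theta),s(\theta))\ge1-\alpha+\beta$. It exists because $x=n^2$ gives the ranks $(1,n)$. The nuisance parameter is
\begin{equation}\label{eq:theta}
\theta_n=\frac{Q_{\tau_U}-Q_{\tau_U-\omega}}{(Q_{\tau_U}-Q_{\tau_U-\omega})+(Q_{\tau_L+\omega}-Q_{\tau_L})},
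\end{equation}
with $0/0=1/2$, so it is defined for every $F$. Let $S$ be the set of values of \eqref{eq:theta} as each of its four quantiles $Q_u$ ranges over the real numbers in $[\hat Q_{u-\varepsilon},\hat Q_{u+\varepsilon}]$, with both differences nonnegative. The anchor is
\[
J=\big[Y_{(\min_{\theta\in S}r(\theta))},\ Y_{(\max_{\theta\in S}s(\theta))}\big].
\]

\begin{theorem}[Two-sided validity under quantile-defined calibration]\label{thm:quant}
Suppose that $p(1,n)>1-\alpha$.
\begin{itemize}
\item[(a)] For every $F$ and every prior, $\Pr_F\{\hat I\supseteq[Q_L,Q_U]\}\ge1-\alpha$.
\item[(b)] Under (R1), $\hat\eta_n\to\eta_Q^\star$ in probability and the coverage tends to $1-\alpha$.
\item[(c)] Under (R2), the coverage is at most $1-\alpha+O(n^{-1/4}\log^Cn)$ for some $C$.
\end{itemize}
\end{theorem}
\noindent\emph{Proof.} See Section~\ref{s:quant}.

\subsection{Content-Defined Calibration}
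For the content criterion the anchor can follow the posterior center itself. We first state the inequality that permits this. It does not involve the Gibbs posterior.

Fix integers $2\le k\le n-1$ and $1\le r_0\le r_1\le n-k$. Call a function $\tilde\mu$ of the ordered sample a \emph{monotone center} if $\tilde\mu(y)\le\tilde\mu(y')$ whenever $y\le y'$ coordinatewise and $y_i=y_i'$ for $r_1\le i\le r_0+k$. Its dependence on those middle order statistics is unrestricted. Means, trimmed means and medians are examples. The center selects one of the windows $[Y_{(r)},Y_{(r+k)}]$, $r_0\le r\le r_1$, through
\begin{equation}\label{eq:select}
M_r=\frac{Y_{(r+1)}+Y_{(r+k)}}2,\qquad \hat r=r_0+\#\{r:\ r_0\le r<r_1,\ M_r<\tilde\mu\}.
\end{equation}

\begin{theorem}[Wilks' formula with an estimated center]\label{thm:ineq}
For every $F$, every monotone center and every $x\in(0,1)$,
\[
\Pr\nolimits_F\big\{F([Y_{(\hat r)},Y_{(\hat r+k)}])<x\big\}\le\sum_{i=k}^nb(i;n,x)+\gamma\,b(k;n,x),
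\qquad \gamma=\sum_{r=r_0}^{r_1-1}b\Big(r;n-k,\frac r{n-k}\Big).
\]
\end{theorem}
\noindent\emph{Proof.} See Section~\ref{s:content}.

\medskip
The first term is Wilks' failure probability, so $\gamma$ measures the cost of selection in observations. For ranks away from the extremes, each term of $\gamma$ is of order $n^{-1/2}$. A choice among $O(\sqrt n)$ windows therefore costs only $O(1)$ observations.

To build the anchor, associate with each $k$ the range $r_0=\max(1,j_U-k)$, $r_1=\min(j_L,n-k)$, and write $\gamma_k$ for the resulting $\gamma$. Take the least $k$ with $\max(2,j_U-j_L)\le k\le n-1$ such that
\begin{equation}\label{eq:k}
\Pr(N\ge k)+\gamma_k\Pr(N=k)\le\alpha.
\end{equation}
Since $\gamma_{n-1}=0$, such a $k$ exists exactly when $\Pr(N\ge n-1)\le\alpha$. This is Wilks' own sample-size requirement.

Next let $\ell=\lfloor n^{-1/4}(j_U-j_L)\rfloor$. Define a pilot rate $\tilde\eta$ by inserting
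\[
\tilde f_L=\frac{\ell}{n(Y_{(j_L+\ell)}-Y_{(j_L)})},\qquad \tilde f_U=\frac{\ell}{n(Y_{(j_U)}-Y_{(j_U-\ell)})}
\]
into the formula \eqref{eq:targets} for $\eta_C^\star$, with $\tilde\eta=1$ if a denominator vanishes. Let $\tilde\mu$ be the posterior center $\bar\mu_{\tilde\eta}$ computed under the flat prior on $\mathbb R^2$. The anchor is $J=[Y_{(\hat r)},Y_{(\hat r+k)}]$, with $\hat r$ given by \eqref{eq:select}.

\begin{theorem}[Two-sided validity under content-defined calibration]\label{thm:content}
Suppose that $\Pr(N\ge n-1)\le\alpha$.
\begin{itemize}
\item[(a)] For every $F$ and every prior, $\Pr_F\{F(\hat I)\ge P\}\ge1-\alpha$.
\item[(b)] Under (R1), $\hat\eta_n\to\eta_C^\star$ in probability and the coverage tends to $1-\alpha$.
\item[(c)] Under (R2), the coverage is at most $1-\alpha+O(n^{-1/2}\log^Cn)$ for some $C$.
\end{itemize}
Moreover, $k_W\le k\le k_W+\lfloor\gamma^\star\rfloor+1$ for all large $n$, where
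\[
\gamma^\star=\frac{z(1-P)\sqrt P}{\sqrt{2\pi\tau_L(1-\tau_U)}}.
\]
\end{theorem}
\noindent\emph{Proof.} See Section~\ref{s:content}.

\medskip
For equal tails $\gamma^\star=z\sqrt{2P/\pi}$, which is less than $2$ whenever $\alpha\ge0.01$.

\subsection{Practical Considerations}
Part (a) of each validity theorem holds for any element of $\mathcal H$, however it is found. A numerical search that stops early therefore loses no validity, provided that the final containment is checked. Under the unconstrained flat prior the posterior coordinates are independent with piecewise exponential densities, so no Markov chain sampling is needed. The count $k$ does not depend on the data and can be tabulated.

\section{Comparison with Existing Methods}\label{sec:comp}

\subsection{Bootstrap Calibration}
The finite-sample guarantee cannot be obtained by a better analysis of the bootstrap. Consider the one-sided problem with a flat prior. Let $\hat C(\eta)$ be the proportion of bootstrap samples whose bound at rate $\eta$ is at least $\hat Q_P$. Let $\hat\eta_{\rm boot}$ be any statistic with $\hat\eta_{\rm boot}\ge\inf\{\eta:\hat C(\eta)<1\}$, and put $U_\infty=\hat Q_P$. This covers every point at which $\hat C$ meets or crosses the level $1-\alpha$.

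\begin{proposition}[Worst-case coverage of bootstrap calibration]\label{prop:boot}
For every $n$,
\[
\inf_F\Pr\nolimits_F\{Q_P\le U_{\hat\eta_{\rm boot}}\}\le\Pr(N\le nP),
\]
where the infimum is over distributions with a positive, infinitely differentiable density.
\end{proposition}
\noindent\emph{Proof.} See Section~\ref{s:boot}.

\medskip
The bound tends to $1/2$ whatever the nominal level. For $n=22$ and $P=0.90$, a design that PRS use with nominal confidence $0.90$, it equals $0.38$. This does not contradict their theorem, which is pointwise in $F$.

\subsection{Wilks' Intervals}
The gain in length over Wilks' two-sided intervals, which PRS observe in simulations, is compatible with a distribution-free guarantee. Under (R1), the proof of Theorem~\ref{thm:content} shows that $\hat I$ has length
\[
\hat Q_U-\hat Q_L+\frac{2\kappa}{(f_L+f_U)\sqrt n}+o_p(n^{-1/2}).
\]
For Wilks' interval with equal rank extensions, Lemma~\ref{lem:local} gives the same expression with middle term $\kappa(f_L^{-1}+f_U^{-1})/(2\sqrt n)$. The ratio of the two middle terms is $4f_Lf_U/(f_L+f_U)^2$, which is less than one unless $f_L=f_U$. For an exponential population with $(\tau_L,\tau_U)=(0.05,0.95)$ it is $0.19$.

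\section{Discussion}\label{sec:disc}

Gibbs tolerance intervals can be given the same finite-sample guarantee as Wilks' intervals while keeping the large-sample behavior found by PRS. For the content criterion, the reason is that moving an outer observation outward pulls the posterior center toward it. The center thus favors windows with more content, and its dependence on the outer observations works in favor of coverage. Its dependence on the inner observations costs only a bounded number of points.

The results have limits. They do not apply below Wilks' minimum sample sizes, and they do not shorten the one-sided Wilks bound. The quantile-defined anchor may be quite conservative in moderate samples, and we do not know whether the exponent $1/4$ in Theorem~\ref{thm:quant} can be improved. The levels $\tau_L$ and $\tau_U$ are fixed, so we do not seek the shortest interval as \citet{dps} do. Finally, our comparisons are analytic, and we report no simulations.

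\begin{thebibliography}{99}\small
\bibitem[Berger and Boos(1994)]{berger} Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89, 1012--1016.
\bibitem[Bian and Barber(2022)]{bb} Bian, M. and Barber, R. F. (2022). Training-conditional coverage for distribution-free predictive inference. arXiv:2205.03647.
\bibitem[Bissiri et al.(2016)]{bhw} Bissiri, P. G., Holmes, C. C. and Walker, S. G. (2016). A general framework for updating belief distributions. \emph{J. R. Stat. Soc. B} 78, 1103--1130.
\bibitem[Bolthausen(1984)]{bolt} Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. \emph{Z. Wahrsch. Verw. Gebiete} 66, 379--386.
\bibitem[De Leon et al.(2026)]{dps} De Leon, A., Prado, R. and Sans\'o, B. (2026). Mean-tilted intervals: short tolerance intervals. arXiv:2607.26098.
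\bibitem[Di Bucchianico et al.(2001)]{dem} Di Bucchianico, A., Einmahl, J. H. J. and Mushkudiani, N. A. (2001). Smallest nonparametric tolerance regions. \emph{Ann. Statist.} 29, 1320--1343.
\bibitem[Esary et al.(1967)]{epw} Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. \emph{Ann. Math. Statist.} 38, 1466--1474.
\bibitem[Fraser(1953)]{fraser} Fraser, D. A. S. (1953). Nonparametric tolerance regions. \emph{Ann. Math. Statist.} 24, 44--55.
\bibitem[Frey(2010)]{frey} Frey, J. (2010). Data-driven nonparametric tolerance sets. \emph{J. Nonparametr. Stat.} 22, 169--180.
\bibitem[Goldman and Kaplan(2017)]{gk} Goldman, M. and Kaplan, D. M. (2017). Fractional order statistic approximation for nonparametric conditional quantile inference. \emph{J. Econometrics} 196, 331--346.
\bibitem[G\"otze(1991)]{gotze} G\"otze, F. (1991). On the rate of convergence in the multivariate CLT. \emph{Ann. Probab.} 19, 724--739.
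\bibitem[Harris(1960)]{harris} Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 13--20.
\bibitem[Liang and Barber(2023)]{lb} Liang, R. and Barber, R. F. (2023). Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. arXiv:2311.04295.
\bibitem[Massart(1990)]{massart} Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.
\bibitem[Pourmohamad et al.(2026)]{prs} Pourmohamad, T., Richardson, R. and Sans\'o, B. (2026). Calibrated Bayesian nonparametric tolerance intervals. arXiv:2603.10924.
\bibitem[Sugasawa(2026)]{sugasawa} Sugasawa, S. (2026). Fast calibration of generalized posteriors via Dirichlet reweighting. arXiv:2610.35187.
\bibitem[Syring and Martin(2019)]{sm} Syring, N. and Martin, R. (2019). Calibrating general posterior credible regions. \emph{Biometrika} 106, 479--486.
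\bibitem[Tanaka(2026)]{tanaka} Tanaka, M. (2026). Learning rate selection for generalized posteriors via infinitesimal-jackknife variance matching. arXiv:2610.39684.
\bibitem[Tukey(1947)]{tukey} Tukey, J. W. (1947). Non-parametric estimation II. Statistically equivalent blocks and tolerance regions---the continuous case. \emph{Ann. Math. Statist.} 18, 529--539.
\bibitem[Wilks(1941)]{wilks} Wilks, S. S. (1941). Determination of sample sizes for setting tolerance limits. \emph{Ann. Math. Statist.} 12, 91--96.
\bibitem[Wolfinger(1998)]{wolfinger} Wolfinger, R. D. (1998). Tolerance intervals for variance component models using Bayesian simulation. \emph{J. Qual. Technol.} 30, 18--32.
\bibitem[Young and Mathew(2014)]{ym} Young, D. S. and Mathew, T. (2014). Improved nonparametric tolerance intervals based on interpolated and extrapolated order statistics. \emph{J. Nonparametr. Stat.} 26, 415--432.
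\end{thebibliography}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

\section{Validity of the Calibrated Gibbs Tolerance Intervals}

We use three published results.
\begin{itemize}
\item \emph{Harris' inequality} \citep{harris,epw}. Two bounded, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance.
\item \emph{The DKW inequality} \citep{massart}. For every $F$ and $x>0$, $\Pr(\|F_n-F\|_\infty>x)\le2e^{-2nx^2}$.
\item \emph{The Berry--Esseen theorem} \citep[see][]{gotze}. For standardized sums of i.i.d.\ bounded vectors with nonsingular covariance, the normal approximation has error $O(n^{-1/2})$ uniformly over convex sets.
\end{itemize}

\subsection{Preliminary Results}

\begin{lemma}\label{lem:finite}
\begin{itemize}
\item[(a)] $\mathcal H=\{\eta:\psi(\eta)\le1-\alpha\}$ for a continuous function $\psi$.
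\item[(b)] Under the flat prior, with or without the order constraint, $\mathcal H$ is nonempty.
\item[(c)] Under the flat prior on $\mathbb R$ and for fixed $\eta$, increasing any observations makes the posterior of a single quantile stochastically larger.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $J=(-\infty,y]$ take $\psi(\eta)=\Pi_\eta(q<y)$. For $J=[y_1,y_2]$ put $e_\eta=\max(\bar\mu_\eta-y_1,y_2-\bar\mu_\eta)$. Containment means $h_\eta\ge e_\eta$, so take
\[
\psi(\eta)=\Pi_\eta\{\max(q_U-\bar\mu_\eta,\bar\mu_\eta-q_L)<e_\eta\}.
\]
By dominated convergence, $\bar\mu_\eta$ is continuous in $\eta$, and $\Pi_\eta$ is continuous in total variation. Since $\Pi_\eta$ has a density, $\psi$ is continuous.

(b) We have $|\eta R_{n,\tau}(q)-\rho_\tau(-n\eta q)|\le\eta\sum_i|Y_i|$. As $\eta\to0$, the law of $n\eta q$ therefore converges in total variation to the density proportional to $e^{-\rho_\tau(-x)}$, which gives mass $\tau$ to $(0,\infty)$. Thus $\Pi_\eta(q>y)\to\tau$ for every $y$. This settles the one-sided case, because $P>\alpha$.

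In the two-sided case $\tau_U$ and $1-\tau_L$ exceed $\alpha$. For small $\eta$ we get $\Pi_\eta(q_U>y_2)>\alpha$ and $\Pi_\eta(q_L<y_1)>\alpha$, which imply $I_\eta\supseteq[y_1,y_2]$. Conditioning on $q_L<q_U$ can only increase these two probabilities, by Harris' inequality for $(-q_L,q_U)$.

(c) Almost everywhere, $\partial_qR_{n,\tau}(q)=n\{F_n(q)-\tau\}$. Increasing the observations decreases $F_n$, so the ratio of the new posterior density to the old one is nondecreasing.
\end{proof}

Write $X_n=\Ot(x_n)$ if for every $\nu>0$ there is a $C$ such that $\Pr(|X_n|>x_n\log^Cn)\le n^{-\nu}$ for all large $n$. We treat the two regularity conditions together with the following conventions.
\begin{center}
\begin{tabular}{lll}
\hline
 & Under (R1) & Under (R2)\\ \hline
a \emph{small} quantity & $o_p(1)$ & $\Ot(n^{-1/4})$\\
\emph{with high probability} & probability $1-o(1)$ & probability $1-O(n^{-\nu})$ for all $\nu$\\
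the cutoff $T=T_n$ & tends to $\infty$ slowly enough & $\log n$\\ \hline
\end{tabular}
\end{center}
The symbol $\xi$ denotes a small quantity, and $c,C$ denote positive constants. All three may change at each appearance. In the one-sided case there is only the index $a=U$, with $\tau_U=P$ and $m=z/\sqrt{f_U}$. We say that an interval \emph{has margin $t$} if its upper endpoint is $\hat Q_U+(t+\xi)/\sqrt n$ and, in the two-sided case, its lower endpoint is $\hat Q_L-(t+\xi)/\sqrt n$.

Put $V_{(0)}=0$. The difference $V_{(j)}-V_{(i)}$ has the law of $V_{(j-i)}$. Bernstein's inequality for the binomial and a union bound therefore give
\begin{equation}\label{eq:spacing}
V_{(j)}-V_{(i)}=(j-i)/n+\Ot(\sqrt{j-i}/n)\quad\text{uniformly in }0\le i<j\le n.
\end{equation}
In particular, all spacings are $\Ot(1/n)$, and every interval of length $\Ot(1/n)$ contains $\Ot(1)$ of the $V_{(i)}$.

\begin{lemma}\label{lem:local}
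Let $H_a(s)=\sqrt n\{F_n(\hat Q_a+s/\sqrt n)-\tau_a\}$. Uniformly in $|i|\le T^2\sqrt n$ and $|s|\le T$,
\[
\sqrt n\,(Y_{(j_a+i)}-\hat Q_a)=\frac{i}{f_a\sqrt n}+\xi,\qquad H_a(s)=f_as+\xi.
\]
In the two-sided case, $\tilde\eta=\eta_C^\star+\xi$.
\end{lemma}

\begin{proof}
For distinct $u,v$ within $\delta$ of $\tau_a$, the quotient $(Q_v-Q_u)/(v-u)$ differs from $1/f_a$ by $o(1)$ as $\delta\to0$ under (R1), and by $O(\delta)$ under (R2). With \eqref{eq:spacing} this gives the first claim. The second follows by inverting the monotone map $i\mapsto Y_{(j_a+i)}$. The same argument with $|i|=\ell\asymp n^{3/4}$ gives $\tilde f_a=f_a+\xi$. Finally, $\eta_C^\star$ is a smooth function of $(f_L,f_U)$ by the implicit function theorem.
\end{proof}

The next lemma is a uniform and quantitative form of the normal approximation used by PRS. Let $Q$ and $\hat Q$ be the vectors of target and sample quantiles, and put $t=\sqrt n(q-\hat Q)$. The posterior density of $t$ is proportional to $e^{-\eta\Lambda(t)}\pi_n(t)$, where
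\[
\Lambda(t)=\sum_a\int_0^{t_a}H_a(s)\,ds,\qquad \pi_n(t)=\frac{\pi_0(\hat Q+t/\sqrt n)}{\pi_0(Q)}.
\]
The function $\Lambda$ is convex and nonnegative, with $\Lambda(0)=0$. Write $\E_\eta$ for posterior expectation.

\begin{lemma}\label{lem:post}
The following hold uniformly for $\eta$ in any compact subset of $(0,\infty)$.
\begin{itemize}
\item[(a)] With high probability, $\E_\eta[(1+|t|)\1\{|t|>T\}]\le Ce^{-cT^2}$.
\item[(b)] Both $\E_\eta t_a$ and $\partial_\eta\E_\eta t_a$ are small.
\item[(c)] $I_\eta$ has margin $m/\sqrt\eta$.
\end{itemize}
Further, for every $t_0>0$ there is an $\eta_1$ such that, with high probability, the upper endpoint of $I_\eta$ is less than $\hat Q_U+t_0/\sqrt n$ for all $\eta\ge\eta_1$.
\end{lemma}

\begin{proof}
Let $\Lambda_0(t)=\sum_af_at_a^2/2$. On $|t|\le T$ we have $|\Lambda-\Lambda_0|\le\xi|t|$ by Lemma~\ref{lem:local}, and $|\pi_n-1|\le\xi$. With high probability, then, $\Lambda(t)\ge c|t|^2$ for $1\le|t|\le T$. By convexity, $\Lambda(t)\ge cT|t|$ for $|t|>T$.

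Also $\int e^{-|t|}\pi_n(t)\,dt\le C$ with high probability. Indeed, $\pi_n$ is bounded on $|t|\le c\sqrt n$, and the rest of the integral is at most $Cne^{-c\sqrt n}\int e^{-|q|}\pi_0(q)\,dq$.

Let $i\in\{0,1\}$. On $|t|>T$ we have $(1+|t|)\Lambda^ie^{-\eta\Lambda}\le Ce^{-cT^2}e^{-|t|}$, and likewise for $\Lambda_0$. On $|t|\le T$ we use $|x^ie^{-\eta x}-y^ie^{-\eta y}|\le C|x-y|e^{-\eta\min(x,y)/2}$ for $x,y\ge0$. Together these give
\[
\int(1+|t|)\,\big|\Lambda^ie^{-\eta\Lambda}\pi_n-\Lambda_0^ie^{-\eta\Lambda_0}\big|\,dt=\xi.
\]
The normalizing constant is thus bounded away from zero, and (a) follows. The display also shows that the posterior of $t$ is within $\xi$ in total variation of the law with independent $N(0,1/(\eta f_a))$ coordinates. The posterior means of $t_a$, $\Lambda$ and $t_a\Lambda$ are within $\xi$ of the means of $t_a$, $\Lambda_0$ and $t_a\Lambda_0$ under that law. The first and third of these vanish by symmetry. Since $\partial_\eta\E_\eta t_a=-\operatorname{Cov}_\eta(t_a,\Lambda)$, this proves (b).

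For (c) in the two-sided case, let $\bar t=\E_\eta(t_L+t_U)/2=\xi$. Then
\[
\max(q_U-\bar\mu_\eta,\bar\mu_\eta-q_L)=\frac{\hat Q_U-\hat Q_L}2+\frac{\max(t_U-\bar t,\ \bar t-t_L)}{\sqrt n}.
\]
The last maximum has distribution function $\Phi(x\sqrt{\eta f_L})\Phi(x\sqrt{\eta f_U})+\xi$, uniformly in $x$. The product has a positive derivative, so the $(1-\alpha)$ quantile is $m/\sqrt\eta+\xi$. The one-sided case is the same with a single factor.

For the last claim, fix $\delta\in(0,1)$. By convexity, with high probability $\Lambda(t)\ge c\delta|t|$ for $|t|\ge\delta$, where $c$ does not depend on $\delta$. The map $\eta\mapsto\E_\eta\Lambda$ is nonincreasing, as its derivative is $-\operatorname{Var}_\eta\Lambda$. Also $\E_{\eta_1}\Lambda\le1/\eta_1+\xi$. For $\eta_1$ large, with high probability,
\[
\E_\eta|t|\le\delta+\E_{\eta_1}\Lambda/(c\delta)\le2\delta\qquad\text{for all }\eta\ge\eta_1.
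\]
By Markov's inequality the upper endpoint is then at most $\hat Q_U+(2\delta/\alpha+4\delta)/\sqrt n$. Choose $\delta$ so that $2\delta/\alpha+4\delta<t_0$.
\end{proof}

\begin{lemma}\label{lem:anchor}
Suppose that $J$ has margin $t^\star$ for a constant $t^\star>0$. Then $\hat\eta_n=(m/t^\star)^2+\xi$, and $\hat I$ has margin $t^\star$. With high probability, $\mathcal H$ is nonempty and bounded, and $\hat I$ shares a finite endpoint with $J$.
\end{lemma}

\begin{proof}
Let $\eta_0=(m/t^\star)^2$. Take $\eta_1>2\eta_0$ from Lemma~\ref{lem:post} with $t_0=t^\star/2$. With high probability $\mathcal H$ does not meet $[\eta_1,\infty)$. By Lemma~\ref{lem:post}(c), it contains $[\eta_0/2,\eta_0-|\xi|]$ and does not meet $(\eta_0+|\xi|,\eta_1]$. This proves all but the last claim.

By maximality and continuity, $\psi(\hat\eta_n)=1-\alpha$. The posterior density is positive on $|t|\le T$, so the $(1-\alpha)$ quantile that defines $\hat I$ is unique. Hence $U_{\hat\eta_n}=y$ or $h_{\hat\eta_n}=e_{\hat\eta_n}$, in the notation of Lemma~\ref{lem:finite}.
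\end{proof}

We record a consequence of Lemma~\ref{lem:local}. If a two-sided $\hat I$ has margin $t^\star$, there is a deterministic sequence $\zeta_n\to0$ such that, with probability $1-o(1)$,
\begin{equation}\label{eq:outer}
\hat I\subseteq[Y_{(r')},Y_{(s')}],\qquad r'=j_L-\lceil\sqrt n(f_Lt^\star+\zeta_n)\rceil,\quad s'=j_U+\lceil\sqrt n(f_Ut^\star+\zeta_n)\rceil.
\end{equation}
Under (R2) this holds with $\zeta_n=n^{-1/4}\log^Cn$ and probability $1-O(1/n)$.

\subsection{One-Sided Interval}\label{s:one}

\paragraph{Proof of Theorem~\ref{thm:one}.}
If $V_{(k_W)}\ge P$, then $Q_P\in J\subseteq\hat I$. This event has probability $\Pr(N<k_W)\ge1-\alpha$, which proves (a).

By Lemma~\ref{lem:local}, $J$ has margin $\kappa/f_U$. Lemma~\ref{lem:anchor} gives $\hat\eta_n=(mf_U/\kappa)^2+\xi=\eta^\star+\xi$, and $\hat I=J$ with high probability. Since $F$ is continuous at $Q_P$, the coverage of $J$ equals $\Pr(N<k_W)$. This is at most $1-\alpha+b(k_W-1;n,P)=1-\alpha+O(n^{-1/2})$, and (b) and (c) follow. \hfill$\square$

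\subsection{Two-Sided Interval: Quantile-Defined Coverage}\label{s:quant}

\paragraph{Proof of Theorem~\ref{thm:quant}.}
By the DKW inequality, $\|F_n-F\|_\infty\le\varepsilon$ with probability at least $1-\beta$. On that event $\hat Q_{u-\varepsilon}\le Q_u\le\hat Q_{u+\varepsilon}$ for all $u$. Hence $\theta_n\in S$, and $\hat I\supseteq[Y_{(r(\theta_n))},Y_{(s(\theta_n))}]$. The last interval has deterministic ranks, so it succeeds with probability at least $1-\alpha+\beta$. This proves (a).

Assume (R1) or (R2). For large $n$ we have $\beta=1/n$, and $u\mapsto Q_u$ is Lipschitz near $\tau_L$ and $\tau_U$. Each of the four intervals defining $S$ therefore lies within $\Ot(n^{-1/2})$ of its quantile. The two differences in \eqref{eq:theta} equal $\omega(1/f_a+\xi)$, and $\omega\asymp n^{-1/4}$. Thus
\[
\sup_{\theta\in S}|\theta-\theta^\star|=\xi,\qquad \theta^\star=f_L/(f_L+f_U).
\]
Applying the Berry--Esseen theorem to the numbers of uniform points below $\tau_L$ and $\tau_U$ gives, uniformly in $r$ and $s$,
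\begin{equation}\label{eq:be}
p(r,s)=\Psi\Big(\frac{j_L-r}{\sqrt n},\frac{s-j_U}{\sqrt n}\Big)+O(n^{-1/2}).
\end{equation}
The function $\Psi(\theta y,(1-\theta)y)$ is smooth in $(\theta,y)$ and has a positive derivative in $y$. It equals $1-\alpha$ at $\theta=\theta^\star$, $y=(f_L+f_U)t_Q$. Hence $x(\theta)/\sqrt n=(f_L+f_U)t_Q+\xi$ uniformly on $S$, and so
\[
j_L-r(\theta)=\sqrt n(f_Lt_Q+\xi),\qquad s(\theta)-j_U=\sqrt n(f_Ut_Q+\xi).
\]
By Lemma~\ref{lem:local}, $J$ has margin $t_Q$. Lemma~\ref{lem:anchor} then gives $\hat\eta_n=\eta_Q^\star+\xi$, and \eqref{eq:outer} holds with $t^\star=t_Q$. Since $F$ is continuous at $Q_L$ and $Q_U$, the outer interval in \eqref{eq:outer} has coverage $p(r',s')$. By \eqref{eq:be} this is $1-\alpha+O(\zeta_n+n^{-1/2})$. Together with (a), this proves (b) and (c). \hfill$\square$

\subsection{Two-Sided Interval: Content-Defined Coverage}\label{s:content}

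\paragraph{Proof of Theorem~\ref{thm:ineq}.}
Let $W_r=V_{(r+k)}-V_{(r)}$. Every $W_r$ has the Beta$(k,n+1-k)$ distribution function $\mathcal B(x)=\sum_{i\ge k}b(i;n,x)$. By \eqref{eq:unif} it suffices to bound $\Pr(W_{\hat r}<x)$. For $r_0\le r<r_1$ put
\[
G_r=\1\{M_r<\tilde\mu\},\qquad D_r=\1\{W_{r+1}<x\}-\1\{W_r<x\}.
\]
Since $M_r$ is nondecreasing in $r$, we have $G_r=\1\{\hat r>r\}$. Therefore
\begin{equation}\label{eq:tele}
\1\{W_{\hat r}<x\}=\1\{W_{r_0}<x\}+\sum_{r=r_0}^{r_1-1}G_rD_r.
\end{equation}

Fix $r$ and condition on $\mathcal I_r=\sigma(V_{(r+1)},\dots,V_{(r+k)})$. Write $u=V_{(r+1)}$, $v=1-V_{(r+k)}$ and $j=n-k-r\ge1$. The remaining points are distributed as $r$ uniform variables on $(0,u)$ and $j$ uniform variables on $(1-v,1)$, all independent. The conditioning fixes $M_r$ and all order statistics with ranks in $[r_1,r_0+k]$. Hence $G_r$ is nondecreasing in each remaining variable. Increasing one of these variables can only increase $W_{r+1}$ or decrease $W_r$, so $D_r$ is nonincreasing in each. Harris' inequality gives
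\begin{equation}\label{eq:harris}
\E[G_rD_r\mid\mathcal I_r]\le\E[G_r\mid\mathcal I_r]\,\E[D_r\mid\mathcal I_r]\le(\E[D_r\mid\mathcal I_r])_+.
\end{equation}

Let $w=x-(1-u-v)$. If $w\le0$, then $D_r=0$. If $w>0$, then
\[
\E[D_r\mid\mathcal I_r]=\frac{(u-w)_+^r}{u^r}-\frac{(v-w)_+^j}{v^j}=\frac{g(u-w)-g(u)}{u^rv^j},
\]
where $g(y)=y^r(1-x-y)^j$ on $[0,1-x]$ and $g=0$ elsewhere. The function $g$ is unimodal and absolutely continuous, so
\[
\int\{g(u-w)-g(u)\}_+\,du\le w\int(-g')_+=w\max g=w\,(1-x)^{n-k}\frac{r^rj^j}{(n-k)^{n-k}}.
\]
The density of $(u,v)$ is $n!\,u^rv^j(1-u-v)^{k-2}/\{r!\,j!\,(k-2)!\}$. Change variables to $(u,w)$ and use $\int_0^xw(x-w)^{k-2}dw=x^k/\{k(k-1)\}$. This yields
\begin{equation}\label{eq:delta}
\E(\E[D_r\mid\mathcal I_r])_+\le\frac{n!}{r!\,j!\,k!}\,x^k(1-x)^{n-k}\frac{r^rj^j}{(n-k)^{n-k}}=b(k;n,x)\,b\Big(r;n-k,\frac r{n-k}\Big).
\end{equation}
Take expectations in \eqref{eq:tele} and apply \eqref{eq:harris} and \eqref{eq:delta}. \hfill$\square$

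\paragraph{Proof of Theorem~\ref{thm:content}.}
\emph{Step 1: finite-sample validity.} The pilot $\tilde\eta$ depends only on order statistics with ranks in $[j_L,j_U]\subseteq[r_1,r_0+k]$. When those are held fixed, $\tilde\mu$ is the average of two flat-prior posterior means at a fixed learning rate. By Lemma~\ref{lem:finite}(c), it is a monotone center. Theorem~\ref{thm:ineq} with $x=P$, together with \eqref{eq:k}, gives $\Pr\{F(J)<P\}\le\alpha$. Since $\hat I\supseteq J$, part (a) follows.

\smallskip
\emph{Step 2: the count.} Clearly $k\ge k_W$. Let $d=\lfloor\gamma^\star\rfloor+1$ and $k'=k_W+d$. The sum $\gamma_{k'}$ has $\kappa\sqrt n+O(1)$ terms. By Stirling's formula they are uniformly asymptotic to $[(1-P)/\{2\pi n\tau_L(1-\tau_U)\}]^{1/2}$, so $\gamma_{k'}\to\gamma^\star<d$. Binomial probabilities decrease beyond the mode. Hence, for large $n$,
\[
\Pr(N\ge k')+\gamma_{k'}\Pr(N=k')\le\Pr(N\ge k')+\sum_{i=k_W}^{k'-1}\Pr(N=i)\le\alpha,
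\]
and $k\le k'$. In particular $k=nP+\kappa\sqrt n+O(1)$, $\gamma_k=O(1)$ and $\mathcal B(P)=\alpha+O(n^{-1/2})$.

\smallskip
\emph{Step 3: the limit.} For large $n$ we have $r_1=j_L$ and $r_0=j_U-k$. Lemmas~\ref{lem:local} and~\ref{lem:post}(b), the latter for the flat prior, give $\tilde\mu=(\hat Q_L+\hat Q_U)/2+\xi/\sqrt n$. Put $y_r=(j_L-r)/\sqrt n$. By Lemma~\ref{lem:local}, uniformly in $r_0\le r\le r_1$,
\[
2\sqrt n\,(M_r-\tilde\mu)=\frac{\kappa-y_r}{f_U}-\frac{y_r}{f_L}+\xi.
\]
The linear part vanishes at $y_r=f_Lt_C\in(0,\kappa)$. Thus $y_{\hat r}=f_Lt_C+\xi$, the anchor has margin $t_C$, and $r_0<\hat r<r_1$ with high probability. By Lemma~\ref{lem:anchor}, $\hat\eta_n=\eta_C^\star+\xi$ and $\hat I$ has margin $t_C$.

In \eqref{eq:outer} we now have $s'-r'=nP+\sqrt n\{\kappa+o(1)\}$. As $F$ is continuous near the targets, the coverage is at most $\Pr(N<s'-r')+o(1)\to1-\alpha$. With (a), this proves (b).

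\smallskip
\emph{Step 4: the Gibbs interval nearly equals its anchor.} Assume (R2) from now on. We use the following consequence of Lemma~\ref{lem:post}(a) with $T=\log n$.
\begin{itemize}
\item[($*$)] If two posteriors for $t$ satisfy that tail bound, and their unnormalized densities have ratio $1+\Ot(n^{-1/2})$ uniformly on $|t|\le T$, then their means differ by $\Ot(n^{-1/2})$.
\end{itemize}
Since $\pi_n=1+\Ot(n^{-1/2})$ on $|t|\le T$, replacing $\pi_0$ by the flat prior changes $\E_{\hat\eta_n}t$ by $\Ot(n^{-1/2})$. Next, $\hat\eta_n-\tilde\eta=\Ot(n^{-1/4})$, and $\partial_\eta\E_\eta t=\Ot(n^{-1/4})$ by Lemma~\ref{lem:post}(b). Replacing $\hat\eta_n$ by $\tilde\eta$ therefore changes the mean of $t$ by a further $\Ot(n^{-1/2})$. On the original scale, $\bar\mu_{\hat\eta_n}-\tilde\mu=\Ot(1/n)$.

When $r_0<\hat r<r_1$, both $\tilde\mu$ and the midpoint of $J$ lie in $[M_{\hat r-1},M_{\hat r}]$, which has length $\Ot(1/n)$. So the midpoints of $\hat I$ and $J$ differ by $\Ot(1/n)$. The two intervals share an endpoint by Lemma~\ref{lem:anchor}, and $f$ is locally bounded. Hence
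\begin{equation}\label{eq:close}
F(\hat I)=W_{\hat r}+\Ot(1/n).
\end{equation}

\smallskip
\emph{Step 5: decoupling the selection.} It remains to show that $W_{\hat r}$ is nearly Beta distributed. For each $r_0\le r<r_1$ we construct a second ordered sample $V'$. Keep $V_{(r+1)},\dots,V_{(r+k)}$. Draw $V'_{(r)}$ and $V'_{(r+k+1)}$ afresh from their conditional law given $\mathcal I_r$. Rescale the points beyond them by
\[
V'_{(i)}=V_{(i)}\frac{V'_{(r)}}{V_{(r)}}\quad(i<r),\qquad 1-V'_{(i)}=(1-V_{(i)})\frac{1-V'_{(r+k+1)}}{1-V_{(r+k+1)}}\quad(i>r+k+1).
\]
Given $\mathcal I_r$, the ratios $V_{(i)}/V_{(r)}$ and $(1-V_{(i)})/(1-V_{(r+k+1)})$ used here are independent of $(V_{(r)},V_{(r+k+1)})$. So $V'$ has the law of $V$, and it is conditionally independent of $(W_r,W_{r+1})$ given $\mathcal I_r$.

Let $\tilde\mu_r'$ be the center computed from $V'$, and let $G_r'=\1\{M_r<\tilde\mu_r'\}$. Since $\E D_r=0$, the positive and negative parts of $\E[D_r\mid\mathcal I_r]$ have the same mean. Conditional independence and \eqref{eq:delta} then give, for every $x$,
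\begin{equation}\label{eq:decoupled}
\sum_r|\E[G_r'D_r]|\le\gamma_k\sup_{0<y<1}b(k;n,y)=O(n^{-1/2}).
\end{equation}

No point moves by more than the largest spacing of $V$ or $V'$, which is $\Ot(1/n)$. By \eqref{eq:spacing}, the two empirical distribution functions differ uniformly by $\Ot(1/n)$. The statistics $\hat Q$ and $\tilde\eta$ are unchanged. Thus $\Lambda$ changes by $\Ot(n^{-1/2})$ on $|t|\le T$. Lemma~\ref{lem:post} applies to both samples, so ($*$) and a union bound give
\[
\max_r|\tilde\mu_r'-\tilde\mu|=\Ot(1/n).
\]
If $G_r\ne G_r'$, then $M_r$ lies between the two centers, and so $M_r-M_{\hat r}=\Ot(1/n)$. With high probability $|M_r-M_{\hat r}|\ge c|V_{(r+1)}-V_{(\hat r+1)}|$, so \eqref{eq:spacing} forces $r-\hat r=\Ot(1)$. There are therefore a number $K=\log^Cn$ and an event $\Omega_n$ of probability $1-O(n^{-2})$ on which
\begin{equation}\label{eq:omega}
|W_{r+1}-W_r|\le K/n\ \text{ for all }r,\qquad G_r=G_r'\ \text{ whenever }|r-\hat r|>K.
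\end{equation}

\smallskip
\emph{Step 6: smoothing.} Let $\Delta=\sup_x|\Pr(W_{\hat r}<x)-\mathcal B(x)|$. We bound $\Delta$ in terms of itself, in the manner of \citet{bolt}. Put $\lambda=12K^2/n$, fix $x\in\mathbb R$, and let
\[
\phi(y)=\lambda^{-1}\int_x^{x+\lambda}\1\{y<s\}\,ds.
\]
Averaging \eqref{eq:tele} and \eqref{eq:decoupled} over the threshold gives
\[
|\E\phi(W_{\hat r})-\E\phi(W_{r_0})|\le Cn^{-1/2}+\E\sum_r|G_r-G_r'|\,|\phi(W_{r+1})-\phi(W_r)|.
\]
The complement of $\Omega_n$ contributes $O(1/n)$. On $\Omega_n$, by \eqref{eq:omega}, at most $3K$ terms are nonzero and each is at most $K/(n\lambda)$. Their sum is thus at most $1/4$. For a nonzero term, $W_r$ and $W_{r+1}$ are within $2K^2/n$ of $W_{\hat r}$. The sum therefore vanishes unless
\[
W_{\hat r}\in[x-2K^2/n,\ x+\lambda+2K^2/n].
\]
The density of $\mathcal B$ is at most $C\sqrt n$, so this event has probability at most $C\lambda\sqrt n+2\Delta$. Since $\1\{y<x\}\le\phi(y)\le\1\{y<x+\lambda\}$ and $x$ is arbitrary, we conclude that
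\[
\Delta\le C\lambda\sqrt n+\Delta/2.
\]
Hence $\Delta=O(K^2n^{-1/2})$. Finally, by \eqref{eq:close} and Step 2,
\begin{align*}
\Pr\{F(\hat I)\ge P\}&\le\Pr\{W_{\hat r}\ge P-n^{-1}\log^Cn\}+O(1/n)\\
&\le1-\mathcal B(P)+O(n^{-1/2}\log^Cn)=1-\alpha+O(n^{-1/2}\log^Cn).
\end{align*}
This proves (c). \hfill$\square$

\section{Worst-Case Coverage of Bootstrap Calibration}\label{s:boot}

\paragraph{Proof of Proposition~\ref{prop:boot}.}
Define constants that do not depend on $F$:
\[
\eta_0=\frac{\log(P/\alpha)}{n(1-P)},\qquad d=\lfloor nP\rfloor+1-nP>0,\qquad M=1+\frac{\log(1/\alpha)}{\eta_0d}.
\]
Let $E$ be the event that all observations are nonnegative and more than $nP$ of them are at most $1$. On $E$ we have $\hat Q_P\le1$.

For a sample consisting of $n$ zeros, $\Pi_\eta(q>y)=Pe^{-\eta n(1-P)y}$ for $y\ge0$, so its bound is $\eta_0/\eta$. By Lemma~\ref{lem:finite}(c), on $E$ every bootstrap sample has a bound at least this large. Hence $\hat C(\eta)=1$ for $\eta\le\eta_0$, and $\hat\eta_{\rm boot}\ge\eta_0$.

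On $E$ the slope of $R_n$ is at least $d$ on $(1,\infty)$. Therefore $\Pi_\eta(q>1+y)\le e^{-\eta dy}$ for $y\ge0$, and $U_\eta\le M$ for all $\eta\ge\eta_0$.

For small $\delta>0$, choose $F$ with a smooth positive density such that $F(0)\le\delta$, $F(1)\ge P-\delta$ and $F(M)<P$. Then $Q_P>M$, so the bound fails on $E$. Moreover
\[
\Pr\nolimits_F(E)\ge\Pr\{\mathrm{Binomial}(n,P-\delta)>nP\}-n\delta.
\]
Letting $\delta\to0$ completes the proof. \hfill$\square$

\end{document}
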